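\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{\textbf{Linear feedback laws for the sterile insect technique with sparse traps, sparse release sites and delayed counts}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{We study linear feedback laws for the Sterile Insect Technique (SIT) when the adults diffuse in $\RR^n$ or in a bounded Lipschitz domain and the environmental capacity varies in time and space. The laws proposed by Agbo Bidi for the model without space keep their gain threshold, with a better decay estimate, if the two male diffusivities are close and the counts are recent and local enough. Our main result removes these restrictions at the price of a larger gain. It suffices to count the wild males or the females on one thick set, with any bounded delay, and to release on another thick set. Eggs may be counted instead if the capacity is bounded above and below. Extinction is then globally exponentially stable, at any prescribed rate below the smallest natural loss rate. On a bounded domain, one trap and one release site are enough. On $\RR^n$ with constant capacity, for laws bounded linearly by counts of wild insects, both sets must be thick, and the gain must grow exponentially with the delay and with the gaps between release sites, as ours does.}
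\end{abstract}

\noindent\textbf{Keywords:} Sterile Insect Technique, Linear feedback, Global exponential stabilisation, Reaction-diffusion system, Delay, Thick sets.

\section{Introduction}

The Sterile Insect Technique (SIT) reduces a population of mosquitoes by releasing sterilised males, which compete with the wild males for mates. In control terms, one looks for a release rate, computed from field counts, that makes extinction globally stable. We work with the model of Strugarek, Bossin and Dumont \cite{SBD} without Allee effect. Nonlinear stabilising laws for this model, or for a reduced version of it, were obtained by backstepping in \cite{AAC,A24,CR}. Bliman \cite{B} gave piecewise linear laws, and observers are constructed in \cite{A24,B}. Releases proportional to the wild males or to all males were proposed, with partial stability results, in \cite{AAC}. For a model with no aquatic phase, \cite{BCDV} treats impulsive releases computed from infrequent counts of both sexes.

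Our starting point is the work of Agbo Bidi \cite{A25}. It proves global exponential stability for two linear laws, each combining the egg density with a male density, when the gain on the eggs exceeds an explicit threshold. It also raises the question of which variable the release should be proportional to: wild males, all females, or eggs. The population there is well mixed and the counts are available at once. In the field, insects are counted in a few traps, the results arrive late, and releases take place at a few other sites. The closest spatial result that we know of is \cite[Theorem 4.2]{AAC2}. It concerns a related model with Allee effect on a bounded planar domain, assumes equal diffusivities for the two kinds of males, and uses a nonlinear law that measures and acts at every point. Localised releases have been studied in open loop, for instance as barriers \cite{AEV}.

We extend the theorems of \cite{A25} to the spatial model in three steps.
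\begin{itemize}
\item Theorem \ref{thm:threshold} recovers the stability results of \cite{A25}, with the same threshold and a better decay estimate. It allows a variable capacity, a small delay, averaging over small cells and a small difference between the male diffusivities.
\item Theorem \ref{thm:main}, the main result, needs a large gain and no smallness assumption. Any one of the three variables above is enough (for eggs, the capacity must be bounded above and below). The delay $\tau$ is arbitrary, and the traps and release sites need only occupy a volume $\mu$ in each ball of radius $L$. A gain $\mu^{-2}e^{C(1+L+\tau)}$ suffices, even in the whole space.
\item Theorem \ref{thm:necessary} is a converse on $\RR^n$ with constant capacity, for laws bounded linearly by counts of wild insects. The geometric condition is necessary, and so is the exponential growth of the gain with the delay and the gaps between release sites.
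\end{itemize}
The geometric condition is thickness. It is known to characterise null controllability \cite{EV,WWZZ} and stabilisability \cite{HWW} of the linear heat equation on $\RR^n$. We borrow the notion from those works, but not their methods.

The proofs in \cite{A25,B,BCDV} keep the ratio of sterile to wild males above a critical value. We do not try to do so at every point. We show instead that, up to a small remainder, the eggs present at a point are bounded by the number of fertile matings that occurred nearby some time earlier. Those matings leave a trace in every nearby trap. A small-gain argument of the usual kind then concludes.

Section \ref{sec:model} presents the system. Section \ref{sec:stab} opens with the estimate just described, and the three theorems are proved in Sections \ref{sec:threshold}, \ref{sec:main} and \ref{sec:necessary}.

\section{Sterile insect technique control system}\label{sec:model}

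Let $n\geq1$, and let $\Omega$ be $\RR^n$ or a bounded connected open set with Lipschitz boundary. The unknowns are the densities $E$ of the aquatic phase (called eggs), $F$ of females mated with wild males, $M$ of wild males, $F_s$ of females mated with sterile males, and $M_s$ of sterile males. The parameters are those of \cite{A25}: the oviposition rate $\beta_E$, the hatching rate $\nu_E$, the death rates $\delta_E,\delta_F,\delta_M,\delta_s$, the competitiveness $\gamma$ of sterile males, all positive, and the proportion $\nu\in(0,1)$ of females. We set
\[
a:=\nu_E+\delta_E,\qquad b:=\nu\nu_E,\qquad m:=(1-\nu)\nu_E,\qquad \hat\delta:=\delta_s-\delta_M,\qquad R:=\frac{\beta_Eb}{a\delta_F},
\]
and assume throughout that $R>1$. The sign of $\hat\delta$ is arbitrary. With diffusivities $d_F,d_M,d_s>0$ and a release rate $u\geq0$, the system is
\begin{subequations}\label{sys}
\begin{align}
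\partial_tE&=\beta_EF\Big(1-\frac{E}{K(t,x)}\Big)-aE,\label{sysE}\\
\partial_tF-d_F\Delta F&=b\,pE-\delta_FF,\\
\partial_tM-d_M\Delta M&=mE-\delta_MM,\\
\partial_tF_s-d_F\Delta F_s&=b(1-p)E-\delta_FF_s,\\
\partial_tM_s-d_s\Delta M_s&=u-\delta_sM_s,
\end{align}
\end{subequations}
with Neumann conditions on $\partial\Omega$. The probability $p$ of a fertile mating satisfies
\begin{equation}\label{p}
0\leq p\leq1,\qquad p\,(M+\gamma M_s)=M.
\end{equation}
The capacity $K$ is a Borel function with values in $(0,+\infty]$ and $\inf K>0$. When $K$ is constant, the solutions that do not depend on $x$ are those of the system in \cite{A25}.

We write $w:=(E,F,M,F_s)$ for the wild population and $X:=(w,M_s)$. The norm $\norm{\cdot}$ is the supremum over $\Omega$ and over the components, and $B(x,r):=\{y\in\Omega:|y-x|<r\}$.

Let $P_t$ be the Neumann heat semigroup, with $P_0$ the identity, and let $h_t$ be its kernel. One has $P_t1=1$, the kernel is continuous on $(0,\infty)\times\overline\Omega\times\overline\Omega$, and there is $C_0\geq1$ such that
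\begin{equation}\label{gauss}
C_0^{-1}t^{-n/2}e^{-C_0|x-y|^2/t}\leq h_t(x,y)\leq C_0(1+t^{-n/2})e^{-|x-y|^2/(C_0t)}\qquad(t>0,\ x,y\in\Omega).
\end{equation}
On $\RR^n$ this is explicit. For a bounded Lipschitz domain it follows from the two-sided Gaussian bounds for inner uniform domains \cite[Chapter 3]{GS}, since the inner distance is comparable to the Euclidean one and $|B(x,r)|$ is comparable to $\min\{1,r^n\}$. By scaling, the same $C_0$ works for every dilation of $\Omega$ by a factor larger than one.

A \emph{solution} is a nonnegative Borel function $X$ on $[0,\infty)\times\Omega$, bounded on bounded time intervals, which satisfies the Duhamel form of \eqref{sys} at every point for some Borel $p$ obeying \eqref{p}. We say that $\mathbf 0$ is \emph{globally exponentially stable with rate $c$} if there is $C$ such that every solution satisfies
\[
\norm{X(t)}\leq C\norm{X(0)}e^{-ct}\qquad\forall t\geq0.
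\]

The count used at time $t$ was taken at time $\vartheta(t)$, where $\vartheta$ is Borel and
\begin{equation}\label{delay}
t-\tau\leq\vartheta(t)\leq t.
\end{equation}
This covers constant delays, variable delays and sampled counts. We put $X(s):=0$ for $s<0$, so nothing is released before a count is available.

\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item[(i)] For the feedback laws \eqref{law1} and \eqref{law2} below, every bounded nonnegative Borel initial state gives at least one solution.
\item[(ii)] Every solution satisfies $\norm{E(t)}\leq\max\{\sup K,\ \norm{E(0)}e^{-at}\}$.
\item[(iii)] There is $C$, independent of $K$ and $u$, such that for every $1$-Lipschitz function $\zeta$ that is bounded above,
\begin{equation}\label{weighted}
\norm{e^\zeta P_tg}\leq Ce^{Ct}\norm{e^\zeta g},\qquad \norm{e^\zeta w(t)}\leq Ce^{C(t-s)}\norm{e^\zeta w(s)}\qquad(0\leq s\leq t).
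\end{equation}
The second inequality also holds with $(E,F)$ in place of $w$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Replace $p$ by $p_j=M/(j^{-1}+M+\gamma M_s)$. We obtain locally Lipschitz Volterra equations that preserve nonnegativity. As $\partial_tE\leq\beta_EF$, their solutions $X_j$ are global, and bounded on bounded time intervals uniformly in $j$. Along a subsequence, $p_j$ and $p_jE_j$ converge weakly-$*$ on these intervals. By Duhamel's formula, $F_j$ converges at every point. Equation \eqref{sysE} is linear in $E$, so $E_j$ converges at every point, and the limit of $p_jE_j$ is $pE$, where $p$ is the limit of $p_j$. Pointwise convergence of the other components follows from their linear equations. In the limit \eqref{p} holds almost everywhere. We modify $p$ on a null set, which changes no integral.

(ii) Wherever $E\geq\sup K$, one has $\partial_tE\leq-aE$.

(iii) From \eqref{gauss} and $|z|\leq|z|^2/(2C_0t)+C_0t/2$ we get $\int h_t(x,y)e^{|x-y|}dy\leq Ce^{Ct}$. This gives the first inequality. The others follow from it by Duhamel's formula and Gronwall's lemma, using $\partial_tE\leq\beta_EF$ and $0\leq p\leq1$.
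\end{proof}

We neither claim nor need uniqueness: the stability estimates hold for all solutions.

\section{Linear feedback stabilisation}\label{sec:stab}

Let
\[
c_*:=\min\{a,\delta_F,\delta_M,\delta_s\}.
\]
No nonnegative control gives a rate above $c_*$. Indeed, if all five components start from a constant $\eta\leq\inf K$, then $E,F,M,M_s$ stay above $\eta e^{-at},\eta e^{-\delta_Ft},\eta e^{-\delta_Mt},\eta e^{-\delta_st}$ respectively.

Fix $c\in(0,c_*)$. Unless otherwise stated, $C,C_1,C_2,\dots$ are positive constants that depend only on $c$, $n$, $C_0$ and the constant coefficients of \eqref{sys}. In particular they do not depend on $K$, on the control or on the solution. Define
\[
f:=pE,\qquad Z(t):=\norm{X(0)}+\sup_{0\leq s\leq t}e^{cs}\norm{f(s)}.
\]
Thus $bf$ is the rate of fertile matings, and $Z$ is finite and nondecreasing. Duhamel's formula and $\partial_tE\leq\beta_EF-aE$ give
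\begin{equation}\label{wZ}
e^{ct}\norm{E(t)}\leq C\norm{X(0)}+\frac{\beta_Eb}{(a-c)(\delta_F-c)}Z(t),\qquad e^{ct}\norm{w(t)}\leq CZ(t).
\end{equation}
Our task is therefore to bound $Z$ by a multiple of $\norm{X(0)}$. The following proposition holds whatever the control is.

\begin{proposition}\label{prop:key}
There are constants $\lambda\geq6$, $\Lambda\geq1$ and $C$, independent of $d_s$, with the following property. For $T\geq1$, $t\geq\lambda T$ and $x\in\Omega$, let
\[
I_T(t,x):=\int_{t-\lambda T}^{t-5T}\int_{B(x,\Lambda T)}f(\sigma,y)\,dy\,d\sigma.
\]
Then every solution satisfies
\begin{gather}
E(t,x)\leq e^{CT}I_T(t,x)+e^{-T}Z(t)e^{-ct},\label{upper}\\
\min\{F(s,y),M(s,y)\}\geq e^{-CT}I_T(t,x)\qquad\forall s\in[t-4T,t],\ \forall y\in B(x,2T).\label{lower}
\end{gather}
\end{proposition}

\begin{proof}
Since $T\geq1$, constant factors can be absorbed into $e^{CT}$. Put $t_0:=t-\lambda T$, $t_1:=t-5T$ and $|g|_x:=\norm{e^{-|\cdot-x|}g}$. By Proposition \ref{prop:basic}(iii),
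\begin{equation}\label{k1}
E(t,x)\leq|E(t)|_x\leq e^{C_1T}\big(|E(t_1)|_x+|F(t_1)|_x\big).
\end{equation}
For $s\in[t_0,t_1]$ we have
\[
F(s)\leq e^{-\delta_F(s-t_0)}\norm{F(t_0)}+\Phi(s),\qquad \Phi(s):=b\int_{t_0}^sP_{d_F(s-\sigma)}f(\sigma)\,d\sigma,
\]
and also
\[
E(t_1)\leq e^{-a(t_1-t_0)}E(t_0)+\beta_E\int_{t_0}^{t_1}e^{-a(t_1-s)}F(s)\,ds.
\]
Let $c':=(c+c_*)/2$. As $\norm{w(t_0)}\leq CZ(t)e^{-ct_0}$, these inequalities give
\[
|E(t_1)|_x+|F(t_1)|_x\leq Ce^{-c'(t_1-t_0)}Z(t)e^{-ct_0}+C\sup_{[t_0,t_1]}|\Phi|_x.
\]
With \eqref{k1} we obtain
\begin{equation}\label{k2}
E(t,x)\leq e^{C_2T}\Big(e^{-(c'-c)\lambda T}Z(t)e^{-ct}+\sup_{[t_0,t_1]}|\Phi|_x\Big),
\end{equation}
where $C_2$ does not depend on $\lambda$ or $\Lambda$. We fix $\lambda\geq6$ such that $(c'-c)\lambda\geq C_2+2$.

Let $\eta:=e^{-\Lambda T}$. On $[t_0,t_1]$ one has $\norm{f}\leq e^{c\lambda T}Z(t)e^{-ct}$. We split $\Phi(s)$ into three parts.
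\begin{itemize}
\item The times $\sigma>s-\eta$ contribute at most $b\eta e^{c\lambda T}Z(t)e^{-ct}$.
\item At the other times, the restriction of $f(\sigma)$ to $\Omega\setminus B(x,\Lambda T)$ has norm $|\cdot|_x$ at most $\eta\norm{f(\sigma)}$. By \eqref{weighted}, it contributes at most $C\lambda Te^{C\lambda T}\eta Z(t)e^{-ct}$ to $|\Phi(s)|_x$.
\item In what remains, the kernel is at most $C\eta^{-n/2}$ by \eqref{gauss}. This part is at most $C\eta^{-n/2}I_T(t,x)$.
\end{itemize}
Hence
\[
|\Phi(s)|_x\leq e^{(C_3-\Lambda)T}Z(t)e^{-ct}+Ce^{n\Lambda T/2}I_T(t,x),
\]
with $C_3$ independent of $\Lambda$. Take $\Lambda:=C_2+C_3+2$. Then \eqref{k2} gives \eqref{upper}, because $2e^{-2T}\leq e^{-T}$.

Now let $(s,y)$ be as in \eqref{lower}, and let $(\sigma,y')$ lie in the domain of integration of $I_T(t,x)$. Then $T\leq s-\sigma\leq\lambda T$ and $|y-y'|\leq(\Lambda+2)T$. By \eqref{gauss},
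\[
e^{-\delta_F(s-\sigma)}h_{d_F(s-\sigma)}(y,y')\geq e^{-CT},\qquad e^{-\delta_M(s-\sigma)}h_{d_M(s-\sigma)}(y,y')\geq e^{-CT}.
\]
The source of $F$ is $bf$ and that of $M$ is $mE\geq mf$, so Duhamel's formula gives \eqref{lower}.
\end{proof}

\subsection{Linear feedback laws depending on egg and male densities}\label{sec:threshold}

Let
\begin{equation}\label{v}
v:=\psi mE+\alpha M+\kappa M_s,\qquad 0\leq\kappa<\delta_s,\qquad\alpha\geq\max\{0,\psi(\hat\delta-\kappa)\}.
\end{equation}
In \cite{A25}, where $\hat\delta>0$, the first law is $u=v$ with $\alpha=\kappa=\hat\delta$, and the second is $u=v$ with $\kappa=0$ and $\alpha>\psi\hat\delta$. The case $\alpha=\psi(\hat\delta-\kappa)$ appears in \cite[(11)]{B}.

An operator $\Pi$ has \emph{mesh at most $\eps$} if it is the identity, or if it replaces a function by its mean on each cell of a countable Borel partition of $\Omega$ into cells of positive measure and diameter at most $\eps$. We consider
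\begin{equation}\label{law1}
u(t)=\Pi\,v(\vartheta(t)).
\end{equation}
Let $c_\psi$ be the smaller root of
\[
(a-c_\psi)(\delta_F-c_\psi)=\frac{\beta_Eb}{1+\gamma\psi}.
\]
Then $c_\psi<\min\{a,\delta_F\}$, and $c_\psi>0$ when $\psi>(R-1)/\gamma$.

\begin{theorem}\label{thm:threshold}
Assume \eqref{v} and
\[
\psi>\frac{R-1}{\gamma},\qquad 0<c<\min\{c_\psi,\delta_M,\delta_s-\kappa\}.
\]
There is $\eps>0$, independent of $K$ and $d_s$, such that, if $|d_s-d_M|\leq\eps$, $\tau\leq\eps$ and $\Pi$ has mesh at most $\eps$, then $\mathbf 0$ is globally exponentially stable with rate $c$ for \eqref{sys} with the feedback law \eqref{law1}.
\end{theorem}

\begin{proof}
Here the constants may depend on $\psi,\alpha,\kappa$, but not on $\eps$ or $d_s$. Fix $\eps_0\in(0,\min\{1,d_M/2\}]$ with $\kappa e^{c\eps_0}<\delta_s-c$, and let $\eps\leq\eps_0$. By \eqref{wZ}, the function $S(t):=\sup_{s\leq t}e^{cs}\norm{M_s(s)}$ satisfies
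\[
S\leq\norm{X(0)}+\frac{e^{c\eps_0}}{\delta_s-c}(CZ+\kappa S).
\]
Therefore
\begin{equation}\label{XZ}
\norm{X(t)}+\norm{u(t)}\leq CZ(t)e^{-ct}.
\end{equation}

\emph{Step 1: the release is almost as large as $v$.} For $\sigma>0$, let $\Theta_\eps(\sigma)\leq2$ be the supremum of the operator norms $\norm{P_{\sigma'}\Pi-P_{\sigma''}}$ over all $\Pi$ of mesh at most $\eps$ and all
\[
\sigma',\sigma''\in[(d_M-\eps)\sigma,\ (d_M+\eps)(\sigma+\eps)].
\]
The kernel of $P_{\sigma'}\Pi$ is $\Pi h_{\sigma'}(x,\cdot)$, so each of these norms is at most
\[
\sup_x\int_\Omega\ \sup_{|y'-y|\leq\eps}|h_{\sigma'}(x,y')-h_{\sigma''}(x,y)|\,dy.
\]
Thus $\Theta_\eps(\sigma)\to0$ as $\eps\to0$, for each $\sigma>0$. This follows from uniform continuity of the kernel if $\Omega$ is bounded, and from translation invariance and dominated convergence if $\Omega=\RR^n$.

Let $Q$ be $E$, $M$ or $M_s$, and let $d$ be $0$, $d_M$ or $d_s$ accordingly. For $s\geq\eps$, dropping the loss terms and using \eqref{XZ} gives
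\[
Q(s)\leq P_{d(s-\vartheta(s))}Q(\vartheta(s))+C\eps Z(s)e^{-cs}.
\]
Apply $P_{d_M\sigma}$, compare $P_{d_M\sigma+d(s-\vartheta(s))}$ with $P_{d_s\sigma}\Pi$, and sum with the nonnegative weights in \eqref{v}. Using \eqref{XZ} alone when $s<\eps$, we get for all $s\geq0$
\begin{equation}\label{uv}
P_{d_M\sigma}v(s)\leq P_{d_s\sigma}u(s)+C\big(\Theta_\eps(\sigma)+\eps+\one_{s<\eps}\big)Z(s)e^{-cs}.
\end{equation}

\emph{Step 2: the shortage of sterile males is small.} Let $D:=(\psi M-M_s)_+$. By \eqref{v},
\[
(\partial_t-d_M\Delta+\delta_s)(\psi M)=\psi mE+\psi\hat\delta M\leq v+\kappa D.
\]
Write Duhamel's formula for $\psi M$, subtract the one for $M_s$, and use \eqref{uv} with $\sigma=t-s$. This gives
\[
e^{ct}\norm{D(t)}\leq\psi\norm{X(0)}+\frac{\kappa}{\delta_s-c}\sup_{s\leq t}e^{cs}\norm{D(s)}+C\rho_\eps Z(t),
\]
where $\rho_\eps:=\eps+\int_0^\infty e^{-(\delta_s-c)\sigma}\Theta_\eps(\sigma)\,d\sigma$ tends to $0$ with $\eps$. Since $\kappa<\delta_s-c$,
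\begin{equation}\label{D}
e^{ct}\norm{D(t)}\leq C\norm{X(0)}+C\rho_\eps Z(t).
\end{equation}

\emph{Step 3: conclusion.} Let $p_0:=1/(1+\gamma\psi)$. From \eqref{p} and $M_s\geq\psi M-D$ we get $(p/p_0-1)M\leq\gamma D$, hence $(p-p_0)_+M\leq D/\psi$. For $t\geq\lambda T$, Proposition \ref{prop:key} gives $E\leq e^{CT}M+e^{-T}Z(t)e^{-ct}$. Therefore
\[
f\leq p_0E+(p-p_0)_+E\leq p_0E+e^{CT}D/\psi+e^{-T}Z(t)e^{-ct}.
\]
Put $q:=p_0\beta_Eb/((a-c)(\delta_F-c))$. Since $c<c_\psi$, we have $q<1$. By \eqref{wZ} and \eqref{D},
\[
e^{ct}\norm{f(t)}\leq e^{CT}\norm{X(0)}+\big(q+e^{-T}+e^{CT}\rho_\eps\big)Z(t).
\]
This also holds for $t\leq\lambda T$, by \eqref{weighted} with $\zeta=0$. Choose first $T$, then $\eps$, so that the factor of $Z(t)$ is less than $1$. Taking the supremum over $[0,t]$ bounds $Z(t)$ by a fixed multiple of $\norm{X(0)}$, and \eqref{XZ} finishes the proof.
\end{proof}

\begin{remark}
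The setting of \cite{A25} is that of solutions independent of $x$, with $\tau=0$, $\Pi$ the identity and $d_s=d_M$. Let $\mathcal H:=R/(1+\gamma\psi)$. The Lyapunov computation there gives the rates below $\min\{c_L,\delta_M\}$, where
\[
c_L:=\min\Big\{\frac{b(1-\mathcal H)}{1+\mathcal H},\ \frac{\delta_F(1-\mathcal H)}2\Big\}.
\]
(The second entry is printed in \cite{A25} with a factor $\beta_E$, which cancels in that computation.) Since $b<a$,
\[
\Big(1-\frac{c_L}a\Big)\Big(1-\frac{c_L}{\delta_F}\Big)>\frac{2\mathcal H}{1+\mathcal H}\cdot\frac{1+\mathcal H}2=\mathcal H,
\]
so $c_\psi>c_L$. For the parameters of \cite{A25} with $\gamma=1$ and $\psi=2R$, one finds $c_\psi\approx0.015$ and $c_L\approx0.008$ per day. The value $c_\psi$ cannot be increased for the family \eqref{v} as a whole. Indeed, if $\alpha=\psi(\hat\delta-\kappa)$ and $K=+\infty$, the relation $M_s=\psi M$ is preserved, and $(E,F)$ then solves a linear system with leading eigenvalue $-c_\psi$.
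\end{remark}

\subsection{Linear feedback laws depending on delayed trap counts}\label{sec:main}

Let $L,\mu>0$. A Borel set $\omega\subset\Omega$ is \emph{$(L,\mu)$-thick} if
\[
|\omega\cap B(x,L)|\geq\mu\qquad\forall x\in\Omega,
\]
and \emph{thick} if this holds for some $L$ and $\mu$. Let $\omega_o$ be the region covered by the traps and $\omega_r$ the region where releases are possible. They may be disjoint. We choose one variable $Y$ and consider
\begin{equation}\label{law2}
u(t,x)=k\,\one_{\omega_r}(x)\int_{\omega_o\cap B(x,L)}Y(\vartheta(t),y)\,dy.
\end{equation}

\begin{theorem}\label{thm:main}
Let $d_F,d_M,d_s>0$ and $0<c<c_*$. Let $Y$ be $M$, $F$ or $F+F_s$. There is $A>0$, depending only on $c$, $n$, $C_0$ and the constant coefficients of \eqref{sys}, with the following property. If $\omega_o$ and $\omega_r$ are $(L,\mu)$-thick, $\vartheta$ satisfies \eqref{delay} for some $\tau\geq0$, and
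\begin{equation}\label{gain}
k\geq\mu^{-2}e^{A(1+L+\tau)},
\end{equation}
then $\mathbf 0$ is globally exponentially stable with rate $c$ for \eqref{sys} with the feedback law \eqref{law2}. Moreover,
\begin{equation}\label{decay}
\norm{w(t)}\leq e^{A(1+L+\tau)}\norm{X(0)}e^{-ct}\qquad\forall t\geq0.
\end{equation}
If $\sup K<\infty$, the same holds for $Y=E$, with $A$ depending also on $\sup K/\inf K$.
\end{theorem}

\begin{proof}
Let $T:=1+L+\tau$.

\emph{Step 1: the traps detect the earlier matings.} We claim that there is $t_*\geq0$, depending on the solution, such that $Z(t_*)\leq2\norm{X(0)}$ and, for $t\geq t_*+\lambda T$ and $x\in\Omega$,
\begin{equation}\label{Y}
Y(s,y)\geq e^{-CT}I_T(t,x)\qquad\forall s\in[t-3T,t],\ \forall y\in B(x,2T).
\end{equation}
If $Y$ is $M$, $F$ or $F+F_s$, this follows from \eqref{lower} with $t_*=0$.

If $Y=E$, put $\overline K:=\sup K$ and allow the constants to depend on $\overline K/\inf K$. Let $t_*$ be the least $t\geq0$ with $\norm{X(0)}e^{-ct}\leq\overline K$. By Proposition \ref{prop:basic}(ii), $\norm{E(t)}\leq\norm{X(0)}e^{-ct}$ on $[0,t_*]$ and $E\leq\overline K$ afterwards. The first bound gives $Z(t_*)\leq2\norm{X(0)}$, hence $\norm{F(t_*)}\leq C\overline K$ by \eqref{wZ}. The second then gives $F\leq C\overline K$ after $t_*$. Thus $\partial_tE\geq\beta_EF-CE$ after $t_*$, and
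\[
E(s,y)\geq C^{-1}\int_{s-1}^sF(\sigma,y)\,d\sigma\qquad(s\geq t_*+1).
\]
Now \eqref{Y} follows from \eqref{lower}.

\emph{Step 2: the sterile males arrive in time.} Let $t\geq t_*+\lambda T$ and $x\in\Omega$. Take $s\in[t-2T,t-T]$ and $x'\in\omega_r\cap B(x,L)$. Then $\vartheta(s)\in[t-3T,t]$ and $B(x',L)\subset B(x,2T)$. By \eqref{Y} and the thickness of $\omega_o$,
\[
u(s,x')\geq k\mu e^{-CT}I_T(t,x).
\]
By \eqref{gauss}, $e^{-\delta_s(t-s)}h_{d_s(t-s)}(x,x')\geq e^{-CT}$. We integrate over these $(s,x')$ in Duhamel's formula and use the thickness of $\omega_r$:
\begin{equation}\label{MsI}
M_s(t,x)\geq k\mu^2e^{-CT}I_T(t,x).
\end{equation}

\emph{Step 3: conclusion.} Multiply \eqref{upper} by $p$ and use \eqref{MsI}. This gives
\[
f(t,x)\leq\frac{e^{CT}}{k\mu^2}\,(pM_s)(t,x)+e^{-T}Z(t)e^{-ct}.
\]
By \eqref{p} and \eqref{wZ}, $\gamma pM_s\leq M\leq CZ(t)e^{-ct}$. Hence, if \eqref{gain} holds with $A\geq C_4+1$,
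\[
e^{ct}\norm{f(t)}\leq\Big(\frac{e^{C_4T}}{k\mu^2}+e^{-T}\Big)Z(t)\leq\frac2e\,Z(t)\qquad(t\geq t_*+\lambda T).
\]
For $t\leq t_*+\lambda T$ we have $e^{ct}\norm{f(t)}\leq e^{CT}\norm{X(0)}$. This follows from the bound on $Z(t_*)$, from \eqref{wZ} at time $t_*$, and from \eqref{weighted} with $\zeta=0$ and $s=t_*$. Altogether,
\[
Z(t)\leq e^{CT}\norm{X(0)}+\frac2e\,Z(t)\qquad\forall t\geq0.
\]
As $2<e$, this and \eqref{wZ} prove \eqref{decay}, after increasing $A$. Finally, \eqref{decay} gives
\[
\norm{u(t)}\leq CkL^ne^{c\tau+AT}\norm{X(0)}e^{-ct}.
\]
Since $c<\delta_s$, $\norm{M_s(t)}$ is also bounded by a fixed multiple of $\norm{X(0)}e^{-ct}$.
\end{proof}

\begin{remark}
The proof is unchanged if $u$ is multiplied by a bounded Borel function $\chi(t)\geq0$ with $\int_t^{t+1+\tau}\chi\geq1$ for all $t\geq0$. Releases may therefore be concentrated in short pulses.
\end{remark}

Three cases show what the theorem means biologically. On an island, that is for bounded $\Omega$, every set of positive measure is thick: take $L$ larger than the diameter. One trap and one release site, of any size and anywhere, then suffice if the gain is large. On a large territory, each site needs only the counts from the traps within distance $L$, and the bound \eqref{gain} does not change when the territory is dilated with $L$ and $\mu$ fixed. For the model of \cite{A25}, take $\Omega=\omega_o=\omega_r=\RR$, $L=1/2$ and $\mu=1$. Each of the laws
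\[
u=kM(t-\tau),\qquad u=k(F+F_s)(t-\tau),\qquad u=kE(t-\tau)
\]
then stabilises extinction at any given rate $c<c_*$, for any delay, once $k\geq e^{C(1+\tau)}$.

\subsection{Necessary conditions on the traps, the release sites and the gain}\label{sec:necessary}

In this section $\Omega=\RR^n$, $K$ is a finite constant and $c:=c_*/2$. We first show, by the classical method of compactly supported subsolutions, that a colony grows as long as few sterile males reach it.

\begin{proposition}\label{prop:growth}
There are $\eps\in(0,1/2)$, $r>0$ and $\ell\geq2$, depending only on $n$ and the coefficients other than $K$, with the following property. Let $0<\eta\leq\eps K$ and $B:=B(x_0,\ell)$. If $E,F,M\geq\eta$ on $\{t_0\}\times B$ and $M_s\leq\eps\eta$ on $[t_0,t_1]\times B$, then
\[
E(t,x_0)\geq\eps\min\{\eta e^{r(t-t_0)},\eps K\}\qquad\forall t\in[t_0,t_1].
\]
\end{proposition}

\begin{proof}
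Take $t_0=0$ and $x_0=0$. Let $z:=(1-|x|^2/\ell^2)_+$ and $\phi:=z^3$. Then $\phi$ is of class $\mathcal C^2$ and
\[
\Delta\phi=\ell^{-2}\big(24z-(24+6n)z^2\big)\geq-J\ell^{-2}\phi,\qquad J:=(24+6n)^2/96.
\]
Since $\beta_Eb>a\delta_F$, we can choose $\eps_1\in(0,1/2)$, $r>0$, $\ell\geq2$ and $\xi_E,\xi_F\in(0,1]$ such that
\[
(1-\eps_1)\beta_E\xi_F\geq(a+r)\xi_E,\qquad(1-\eps_1)b\,\xi_E\geq(\delta_F+r+d_FJ\ell^{-2})\xi_F.
\]
For $\eps\leq\eps_1$, let $g(t):=\min\{\eta e^{rt},\eps K\}$, $U:=E-\xi_Eg\phi$ and $V:=F-\xi_Fg\phi$. Both $U$ and $V$ are nonnegative at time $0$. Suppose that $p\geq1-\eps_1$ on $[0,t']\times B$. On $[0,t']$ we then have
\[
\partial_tU+\Big(a+\frac{\beta_EF}K\Big)U\geq(1-\eps_1)\beta_EV,\qquad \partial_tV-d_F\Delta V+\delta_FV\geq(1-\eps_1)b\,\one_BU.
\]
Duhamel's formula and Gronwall's lemma, applied to the norms of the negative parts, give $U,V\geq0$ on $[0,t']$.

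It remains to check the condition on $p$. There is $c_1>0$, independent of $\eps$, such that $M(t)\geq c_1\eta$ on $B$ in each of two cases. The first is $t\leq2$, since $P_\sigma\one_B$ is bounded below on $B$ for $\sigma\leq2d_M$. The second is $t\geq2$ and $U\geq0$ on $[t-2,t-1]$, since then $E\geq\xi_E\eta\phi$ on that interval. Take $\eps:=\min\{\eps_1,\xi_E,\eps_1c_1/\gamma\}$. In both cases, if $t\leq t_1$, then $1-p\leq\gamma M_s/M\leq\eps_1$ on $B$ at time $t$. By induction on $j\geq2$, we get $U\geq0$ on $[0,\min\{j,t_1\}]$. Evaluating at $x=0$ gives the result.
\end{proof}

We now consider any feedback law, linear or not, for which every initial state gives a solution and
\begin{equation}\label{class}
0\leq u(t,x)\leq k\,\one_{\omega_r}(x)\sup_{s\leq t-\tau}\ \sup_{x'\in\RR^n}\int_{\omega_o\cap B(x',1)}(E+F+M+F_s)(s,y)\,dy.
\end{equation}
Such a law may use all the traps, all the wild classes and the whole record up to time $t-\tau$.

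\begin{theorem}\label{thm:necessary}
Let $\Omega=\RR^n$ and let $K$ be a finite constant. Assume that a law satisfying \eqref{class} makes $\mathbf 0$ Lyapunov stable and that every solution tends to $\mathbf 0$, both in the norm $\norm{\cdot}$. Then $\omega_o$ and $\omega_r$ are thick. Moreover, if $\omega_r$ misses some open ball of radius $\varrho\geq0$, then
\[
k\geq\theta e^{\theta(\varrho+\tau)},
\]
where $\theta>0$ depends only on $n$ and the coefficients other than $K$.
\end{theorem}

\begin{proof}
Let $\eps,r,\ell$ be given by Proposition \ref{prop:growth}. If a set $\omega$ is not thick, there are points $x_j$ with
\begin{equation}\label{thin}
|\omega\cap B(x_j,j)|\leq1/j.
\end{equation}

\emph{Step 1: the release sites.} Start from $E=F=M=\eps K$ and $F_s=M_s=0$. Then $E\leq K$, so $\norm{w}\leq CK$ and $u\leq CkK\one_{\omega_r}$ at all times. Hence
\[
M_s(t)\leq CkK\,G*\one_{\omega_r},\qquad G:=\int_0^\infty e^{-\delta_s\sigma}h_{d_s\sigma}(0,\cdot)\,d\sigma.
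\]
The explicit form of the kernel shows that $Ge^{\theta_1|\cdot|}$ is integrable for some $\theta_1>0$. Since the solution tends to $\mathbf 0$, the bound on $M_s$ in Proposition \ref{prop:growth}, with $\eta=\eps K$, must fail at some time in every ball. Thus
\[
Ck\sup_{B(x_0,\ell)}G*\one_{\omega_r}\geq\eps^2\qquad\forall x_0\in\RR^n.
\]
If $\omega_r$ satisfied \eqref{thin}, the left-hand side would tend to $0$ along $x_0=x_j$, because $G$ is integrable. So $\omega_r$ is thick. If $\omega_r$ misses $B(x_0,\varrho)$, the supremum is at most $Ce^{-\theta_1\varrho}$, and
\begin{equation}\label{kgap}
k\geq C^{-1}e^{\theta_1\varrho}.
\end{equation}

\emph{Step 2: the traps.} Suppose that $\omega_o$ satisfies \eqref{thin}. Let $0<\eta<\eps K$ and define $t_1$ by $\eta e^{rt_1}=\eps K$. Start from $E=F=M=\eta\one_{B(x_j,\ell)}$ and $F_s=M_s=0$. By \eqref{weighted} with $\zeta=\min\{|\cdot-x_j|,j\}$, each component of $w(t)$ is at most $C\eta e^{Ct}e^{-\zeta}$. On $[0,t_1]$, all the counts in \eqref{class} are therefore at most $C\eta e^{Ct_1}(1/j+e^{-j})$. For large $j$ it follows that $M_s\leq\eps\eta$ on $[0,t_1]$, and so $\norm{E(t_1)}\geq\eps^2K$. Since $\norm{X(0)}=\eta$ is arbitrarily small, this contradicts stability.

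\emph{Step 3: the delay.} Start from the constants $E=F=M=\eta$ and $F_s=M_s=0$, and let $N(t):=\sup_{s\leq t}\norm{E(s)}$, which vanishes for $t<0$. By stability, we may choose $\eta>0$ so that $N<\eps^2K$ at all times. Duhamel's formula, \eqref{class} and \eqref{weighted} give, for $t,s\geq0$,
\begin{equation}\label{N}
\norm{w(t)}\leq CN(t),\qquad\norm{M_s(t)}\leq CkN(t-\tau),\qquad N(t+s)\leq Ce^{Cs}N(t).
\end{equation}

We claim that there is a constant $c_2\in(0,1]$ such that, for every $t\geq0$, one has $E,F,M\geq c_2N(t)$ on some set $\{t'\}\times B(x_0,\ell)$ with $0\leq t'\leq t$. Choose $t'\leq t$ and $x_0$ with $E(t',x_0)\geq N(t)/2$. If $t'<\lambda\ell$, then $N(t)\leq C\eta$ and the claim holds at time $0$. Otherwise apply Proposition \ref{prop:key} with $T=\ell\geq2$. Since $Z(t')e^{-ct'}\leq2N(t)$ and $2e^{-2}<1/2$, inequality \eqref{upper} gives $I_\ell(t',x_0)\geq N(t)/C$. By \eqref{lower}, $F,M\geq N(t)/C$ on $[t'-1,t']\times B(x_0,\ell)$. As $E\leq K/2$, we have $\partial_tE\geq\beta_EF/2-aE$, and the bound on $E(t')$ follows. This proves the claim.

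Define $t_2>0$ by $\eps c_2e^{rt_2}=2$. By the claim, Proposition \ref{prop:growth} and $N<\eps^2K$,
\begin{equation}\label{double}
\sup_{[0,t+t_2]}\norm{M_s}\leq\eps c_2N(t)\quad\Longrightarrow\quad N(t+t_2)\geq2N(t).
\end{equation}
Put $N_j:=N(jt_2)$, and suppose that $N_{i+1}\geq2N_i$ for $0\leq i<j$. With the last inequality in \eqref{N}, this gives $N(s)\leq C2^{s/t_2-j}N_j$ for all $s\leq(j+1)t_2$. Hence
\[
\norm{M_s}\leq C_5k\,2^{-\tau/t_2}N_j\quad\text{on }[0,(j+1)t_2],
\]
with $C_5$ independent of $j$. If $C_5k2^{-\tau/t_2}\leq\eps c_2$, then \eqref{double} gives $N_{j+1}\geq2N_j$. By induction $N$ would be unbounded, which is impossible. Therefore $k\geq C^{-1}2^{\tau/t_2}$. Taking the geometric mean of this bound and \eqref{kgap} finishes the proof.
\end{proof}

The law \eqref{law2} with $\vartheta(t)=t-\tau$ satisfies \eqref{class} with $C(1+L)^nk$ in place of $k$. So, on $\RR^n$ with constant finite capacity, some choice of $L$ and $k$ makes it globally exponentially stabilising \emph{if and only if} $\omega_o$ and $\omega_r$ are both thick. For example, take the grid $\omega_o=\omega_r=[0,1]^n+H\mathbb Z^n$ with $H\geq1$, and $L=2\sqrt nH$. Then $\mu=1$ and $\varrho=(H-1)/2$ are admissible. The infimum $k_{\min}$ of the stabilising gains satisfies
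\[
C^{-1}(H+\tau)-C\leq\log k_{\min}\leq C(H+\tau).
\]

\section{Conclusion}

The linear laws of \cite{A25} remain effective in a heterogeneous habitat above the same threshold $(R-1)/\gamma$, provided that the counts are recent and local enough and the two kinds of males disperse at similar rates (Theorem \ref{thm:threshold}).

With a larger gain, much less information is needed (Theorem \ref{thm:main}). Late counts of a single class on a thick set, and releases on another thick set, give every rate below $c_*$, and no control gives a rate above $c_*$. Counting all females requires neither marked males nor a test of mating status, and the gain does not depend on the capacity.

In the whole space with constant capacity, Theorem \ref{thm:necessary} shows that thickness and the exponential cost of delays and gaps cannot be avoided by laws of the form \eqref{class}. The constants in the two exponents do not match, and we have not optimised them. The exact minimal gain for a given layout remains to be found.

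\end{document}
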